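\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Hb}{H_{\mathrm b}}
\allowdisplaybreaks

\begin{document}
\title{When Does the Echo Help? Joint Sensing and Communication over Broadcast Channels with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-receiver memoryless broadcast channel (BC) with finite alphabets is considered, whose transmitter may use a noisy echo both to estimate the channel states and to code. We give a single-letter measure of the communication value of the echo. Let an arbitrary such BC, with an arbitrary echo, operate next to an $L$-bit link that always reaches one receiver and is randomly blocked at the other. Our formula then gives the boundary of the capacity-distortion region to within $O(\log L/L)$ bits, except within a bounded distance of the rate axes. If the link is never blocked, it gives the sum capacity in two cases: for all large $L$ when one receiver knows the other's message, and as $L\to\infty$ when the transmitter can reconstruct one receiver's observation. Without any link, we characterize the capacity-distortion region of a new class of \emph{echo-less-noisy} BCs, which strictly contains the physically degraded ones. Among less noisy BCs, these are exactly the channels whose echo is useless for communication under every input constraint and next to every physically degraded BC. Finally, for erasure BCs with output feedback, unequal erasure probabilities and all reception patterns possible, we show that the known capacity region for public acknowledgements is unachievable on every alphabet if each receiver knows only its own erasures.
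\end{abstract}

\section{Introduction}
A transmitter that also acts as a radar hears an echo of its own signal. The echo carries information on the environment, and also on what the receivers have heard. Kobayashi, Caire and Kramer \cite{KCK} modeled it as generalized feedback, and Ahmadipour, Wigger and Kobayashi \cite{AWK} carried this model to broadcast channels (BCs); see also \cite{AKWC}. They found the capacity-distortion region of physically degraded BCs, where, as in El Gamal's theorem \cite{EG}, the echo serves only for sensing. For other BCs they gave inner and outer bounds. Two questions remain. For which channels does the echo serve only for sensing? And when it helps communication, what is it worth?

Coding schemes that profit from feedback are well developed \cite{Dueck,SW,WW}. The standard converse reveals one receiver's output to the other \cite{OL,AWK}, and so ignores the noise in the echo. It can be sharpened by first changing the coupling of the two outputs. Arguments of this kind give a sufficient condition for feedback to be useless \cite[Th.~4]{RPPW} and a bound for erasure BCs with intermittent feedback \cite{VLW}. For scalar Gaussian BCs, the exact noise threshold is found in \cite{RPPW}. The general problem contains the BC without feedback, where Marton's region is not optimal \cite{HLL} and the characterization in \cite{SS} uses auxiliary alphabets of unbounded size.

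We address both questions through one functional $\Gamma$, which has a single auxiliary variable of bounded size. Our main result, Theorem~\ref{th:main}, applies to \emph{every} finite-alphabet BC and \emph{every} echo. It shows that $\Gamma$ determines the asymptotically exact contribution of the BC when a high-rate link with blockage at one receiver runs in parallel. (Valuing a channel by what it adds to a companion channel follows the potential capacities of \cite{WY}.) When $\Gamma$ vanishes we obtain the capacity-distortion region without any link. This condition is the less noisy order of K\"orner and Marton \cite{KM} when there is no echo, and physical degradedness when the echo is perfect. For less noisy BCs, the main result shows that the condition is also necessary for the echo to be useless, once input constraints and parallel links are allowed.

We do not determine the region of a general BC without a link. For the erasure BC with output feedback, which is left open in \cite[Remark~1]{AWK}, we prove that the natural candidate region is not the answer, for generic erasure laws.

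Section~\ref{sec:model} describes the model. Section~\ref{sec:eln} treats echo-less-noisy BCs, and Section~\ref{sec:general} treats general BCs. Both end with examples. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
We use the state-dependent memoryless BC (SDMBC) of \cite{AWK}, with i.i.d.\ states $(S_1,S_2)$, input $X$, two outputs and an echo $Z$. All alphabets are finite, $|\Xc|\ge2$, and logarithms are binary. Receiver $k$ observes its output and $S_k$. \emph{We write $Y_k$ for this pair}, so that communication takes place over a memoryless channel $P_{Y_1Y_2Z|X}$.

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The input $X_i$ is a function of $(W_1,W_2,Z^{i-1})$. Receiver $k$ must recover $W_k$ from $Y_k^n$ with vanishing error probability. The transmitter estimates $S_k^n$ from $(X^n,Z^n)$ under a distortion measure $d_k$. By \cite[Lemma~1]{AWK}, the least expected distortion for a given code is $\frac1n\sum_i\EE[c_k(X_i)]$, where
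\[
c_k(x)=\sum_z\min_{\hat s}\sum_sP_{S_kZ|X}(s,z|x)\,d_k(s,\hat s).
\]
Thus the targets $(D_1,D_2)$ are met exactly when the average input pmf $\frac1n\sum_iP_{X_i}$ approaches the set
\[
\Pc(D_1,D_2)=\{P:\ \EE_P[c_k(X)]\le D_k,\ k=1,2\}.
\]

\begin{definition}
Let $\Pc$ be a nonempty compact convex set of input pmfs. Then $\Cc(\Pc)$ is the closure of the set of rate pairs achieved by codes whose average input pmf approaches $\Pc$. The region $\Cc_0(\Pc)$ is defined likewise for encoders that ignore the echo.
\end{definition}

The capacity-distortion region is the closure of the set of $(R_1,R_2,D_1,D_2)$ with $(R_1,R_2)\in\Cc(\Pc(D_1,D_2))$. Our converse bounds are closed conditions on this quadruple, so we work with $\Cc(\Pc)$ throughout.

Two channels operate \emph{in parallel} if both are used at each time, independently given their inputs.

\begin{definition}
For $\lambda\ge1$, the \emph{$(L,\lambda)$-link} has an $L$-bit packet as its input. Receiver~1 always gets the packet. Receiver~2 gets it with probability $1/\lambda$, and sees an erasure otherwise.
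\end{definition}

The link is physically degraded and produces no echo. When it is present, $\Pc$ constrains only the input of the SDMBC.

For an input pmf $P$, let $(X,Y_1,Y_2,Z,V)\sim P\,P_{Y_1Y_2Z|X}P_{V|XZ}$ and define
\begin{align}
\Gamma(P)&=\max_{P_{V|XZ}}\big[I(V;X|Y_1)-I(V;X,Z|Y_2)\big]\label{eq:Gamma}\\
&=\max_{P_{V|XZ}}\big[I(V;Y_2)-I(V;Y_1)-I(V;Z|X,Y_1)\big],\label{eq:Gamma2}\\
J(P)&=I(X;Y_1)+\Gamma(P)=\max_{P_{V|XZ}}\big[I(X;Y_1,V)-I(V;X,Z|Y_2)\big].\label{eq:J}
\end{align}
The forms \eqref{eq:Gamma} and \eqref{eq:Gamma2} agree because $I(V;X,Z|Y_k)=I(V;X,Z)-I(V;Y_k)$. In \eqref{eq:Gamma}, the benefit of a description $V$ to Receiver~1 is compared with the rate needed to convey it to Receiver~2. Finally, let
\begin{equation}\label{eq:G}
G_\lambda(\Pc)=\max_{P_{UX}:\,P_X\in\Pc}\big\{\lambda I(U;Y_2)+\EE[J(P_{X|U})]\big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
The following statements hold.
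\begin{enumerate}
\item $\Gamma$ is nonnegative and continuous, and $|\mathcal V|\le|\Xc||\Zc|$ suffices. In \eqref{eq:G}, $|\mathcal U|\le|\Xc|$ suffices.
\item $G_1(\Pc)=\max_{P\in\Pc}J(P)$.
\item $\Gamma$ depends on the channel only through $P_{Y_1Z|X}$ and $P_{Y_2Z|X}$.
\item $\Gamma(P)\le I(X;Y_2|Y_1)$, with equality if $Y_2$ is a function of $(X,Z)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a pmf $Q$ on the possible pairs $(x,z)$, let $\Psi(Q)=H(Y_1)-H(Y_2)+H(Z|X,Y_1)$ under $Q\,P_{Y_1Y_2|XZ}$. Let $\bar\Psi$ be its upper concave envelope, which is continuous on the simplex. By \eqref{eq:Gamma2}, $\Gamma(P)=\bar\Psi(P_{XZ})-\Psi(P_{XZ})$. This gives 3) and, with the support lemma \cite{EGK}, also 1). Moreover, $J(P)-H(Y_2)=\bar\Psi(P_{XZ})-H(Y_1,Z|X)$ is concave in $P$, which gives 2). For 4),
\[
I(V;X|Y_1)\le I(X;Y_2|Y_1)+I(V;X|Y_1,Y_2)\le I(X;Y_2|Y_1)+I(V;X,Z,Y_1|Y_2),
\]
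and the last term equals $I(V;X,Z|Y_2)$. When $V=Y_2$ is allowed, it attains equality.
\end{IEEEproof}

We use superposition coding in the following form \cite[Ch.~5]{EGK}. If $I(U;Y_1)\ge I(U;Y_2)$, then $(I(X;Y_1|U),I(U;Y_2))\in\Cc_0(\{P_X\})$. The hypothesis only serves to let Receiver~1 decode the cloud center, and is not needed if that receiver knows $W_2$.

\section{Echo-Less-Noisy BCs}\label{sec:eln}
Recall that $Y_1$ is \emph{less noisy} than $Y_2$ if $I(U;Y_1)\ge I(U;Y_2)$ for all $P_{UX}$ \cite{KM}.

\begin{definition}
An SDMBC is \emph{echo-less-noisy} if $\Gamma\equiv0$, that is, if
\[
I(V;X|Y_1)\le I(V;X,Z|Y_2)\qquad\text{for all }P_X\text{ and }P_{V|XZ}.
\]
\end{definition}

Letting $V$ depend on $X$ alone in \eqref{eq:Gamma2} shows that such a BC is less noisy. For constant $Z$ the two notions coincide. By Lemma~\ref{lem:basic}, a BC is echo-less-noisy if it shares $P_{Y_1Z|X}$ and $P_{Y_2Z|X}$ with a physically degraded BC, which is the sufficient condition of \cite[Th.~4]{RPPW}. If $Y_2$ is a function of $(X,Z)$, echo-less-noisy means physically degraded.

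\begin{theorem}\label{th:eln}
\leavevmode
\begin{enumerate}
\item For an echo-less-noisy SDMBC, $\Cc(\Pc)=\Cc_0(\Pc)$ is the set of nonnegative pairs satisfying
\begin{equation}\label{eq:sup}
R_1\le I(X;Y_1|U),\qquad R_2\le I(U;Y_2)
\end{equation}
for some $P_{UX}$ with $P_X\in\Pc$. Its capacity-distortion region is given by \eqref{eq:sup} and $\EE[c_k(X)]\le D_k$, $k=1,2$.
\item Two echo-less-noisy BCs in parallel form an echo-less-noisy BC.
\item Let $Y_1$ be less noisy than $Y_2$, and let $\Gamma(P)>0$ for some $P$. Then $\Cc(\{P\})\ne\Cc_0(\{P\})$ when a suitable $(L,\lambda)$-link operates in parallel.
\end{enumerate}
Hence a less noisy SDMBC is echo-less-noisy if and only if $\Cc=\Cc_0$ under every input constraint and in parallel with every physically degraded BC (degraded towards Receiver~2).
\end{theorem}
\begin{IEEEproof}
In 1), superposition coding gives achievability, and Theorem~\ref{th:outer} below gives the converse. Part 2) is proved in Appendix~\ref{app:outer}.

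For 3), choose $\lambda>1$ with $(\lambda-1)\log|\Xc|<\Gamma(P)/2$. If the echo is replaced by a constant, the functional \eqref{eq:Gamma2} vanishes. Theorem~\ref{th:outer} therefore bounds $R_1+\lambda R_2$ on $\Cc_0(\{P\})$ by
\[
L+\max_{P_{U|X}}\big[\lambda I(U;Y_2)+I(X;Y_1|U)\big]\le L+I(X;Y_1)+\Gamma(P)/2 .
\]
With the echo, $G_\lambda(\{P\})\ge I(X;Y_1)+\Gamma(P)$. By Theorem~\ref{th:main} below, the bound is exceeded for large $L$.
\end{IEEEproof}

\subsection{Example: A BC with No Physically Degraded Coupling}
Let $X$ be binary, and let $Y_1$ be $X$ erased with probability $0.36$. Let $Z=X\oplus N$ and $Y_2=Z\oplus N'$, where $N$ is Bernoulli-$0.25$, $N'$ is Bernoulli-$0.1$, and all noises are independent. The marginals are stochastically degraded, because $\Pr[Y_2\ne X]=0.3\ge0.36/2$.

A binary symmetric channel with crossover probability $f$ contracts mutual information by the factor $(1-2f)^2$ \cite{AG}. Thus
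\[
I(V;Y_2)\le0.64\,I(V;Z)\le0.64\,I(V;X)+I(V;Z|X)=I(V;Y_1)+I(V;Z|X,Y_1),
\]
and Theorem~\ref{th:eln} applies.

However, no physically degraded BC has the same $P_{Y_1Z|X}$ and $P_{Y_2Z|X}$. For uniform $X$, it would satisfy $\Pr[Y_1=\,?,\,Y_2\ne X]=0.18$. But this probability is at most $\Pr[Z=X,Y_2\ne X]+\Pr[Z\ne X,Y_1=\,?]=0.165$.

\subsection{Example: Erasure BC with Noisy Feedback}\label{sec:bec}
Let $\Xc=\mathbb Z_q$, $q\ge2$, and $\ell=\log q$. Let $Y_k=X$ if $B_k=1$ and $Y_k=\,?$ if $B_k=0$. Let the echo be equivalent, given $X$, to a variable $\zeta$, where $(B_1,B_2,\zeta)$ is independent of $X$. This includes the example in \cite[Sec.~III]{AWK}. Put $a_k=\Pr[B_k=1]$ and $a_k(z)=\Pr[B_k=1|\zeta=z]$. Without the echo, the capacity region is $R_1/a_1+R_2/a_2\le\ell$. For this family, necessity holds without a link.

\begin{corollary}
Let $a_1>a_2>0$ and let the input be unconstrained. The echo enlarges the capacity region if and only if $a_2(z)>a_1(z)$ for some $z$ of positive probability. This happens exactly when the BC is not echo-less-noisy.
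\end{corollary}
\begin{IEEEproof}
If there is no such $z$, couple $B_2\le B_1$ given $\zeta$. The resulting BC is physically degraded, so the original one is echo-less-noisy and Theorem~\ref{th:eln} applies.

Otherwise fix such a $z$ and let $\pi=\Pr[\zeta=z]$. In frames of $m$ uses, send $X_i=U_i+T_i$. Here $U^m$ is uniform, $T_1$ is Bernoulli-$\epsilon$, $T_2=T_1\mathbf 1\{\zeta_1=z\}$, and $T_i=0$ for $i>2$. Given $T_1=1$, Receiver $k$ gets a position with $T_i=1$ with probability $g_k=a_k[1+\pi(1-a_k(z))]$. Hence, as $\epsilon\to0$,
\begin{align*}
I(T_1;Y_1^m|U^m)&=g_1\epsilon\log(1/\epsilon)+O(\epsilon),\\
I(U^m;Y_2^m)&=ma_2\ell-g_2\epsilon\log(1/\epsilon)+O(\epsilon).
\end{align*}
Fix $m$ with $(m-2)a_1\ge ma_2$, so that $I(U^m;Y_1^m)\ge I(U^m;Y_2^m)$. Since $g_1/a_1>g_2/a_2$, superposition coding over frames achieves $R_1/a_1+R_2/a_2>\ell$ for small $\epsilon$. By Theorem~\ref{th:eln}, the BC is then not echo-less-noisy.
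\end{IEEEproof}

\section{General BCs}\label{sec:general}
\subsection{General Bounds}
No ordering of the receivers is assumed from now on.

\begin{theorem}\label{th:outer}
For any SDMBC, every $(R_1,R_2)\in\Cc(\Pc)$ satisfies
\[
R_1\le\EE[J(P_{X|U})],\qquad R_2\le I(U;Y_2)
\]
for some $P_{UX}$ with $P_X\in\Pc$. If an $(L,\lambda)$-link operates in parallel, every $(R_1,R_2)\in\Cc(\Pc)$ satisfies
\begin{equation}\label{eq:linkouter}
R_1+\lambda R_2\le L+G_\lambda(\Pc).
\end{equation}
Both statements remain true if Receiver~1 knows $W_2$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:outer}.\end{IEEEproof}

By Lemma~\ref{lem:basic}, $J(P)\le I(X;Y_1,Y_2)$ under every coupling that preserves $P_{Y_1Z|X}$ and $P_{Y_2Z|X}$. So the bound is never weaker than the one obtained by revealing $Y_2$ to Receiver~1. For constant $Z$, $G_1$ is the K\"orner--Marton sum-rate bound \cite{Marton}. Our main result is that \eqref{eq:linkouter} is asymptotically tight for all channels and all echoes. Let $b=\lceil\log(|\Xc||\Zc|)\rceil$.

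\begin{theorem}\label{th:main}
Let any SDMBC operate in parallel with an $(L,\lambda)$-link, where $\lambda>1$. Put
\[
j_0=\Big\lceil\frac{\lambda+1}{\lambda-1}\Big\rceil,\qquad \varepsilon_L=\frac{2b\,(\log(L+1)+4)}{L},
\]
and assume $L\ge b(j_0+1)$. Then $\Cc(\Pc)$ contains every pair with $R_1,R_2\ge2bj_0$ and
\[
R_1+\lambda R_2\le L+G_\lambda(\Pc)-\varepsilon_L .
\]
In particular, $\max_{\Cc(\Pc)}(R_1+\lambda R_2)-L\to G_\lambda(\Pc)$ as $L\to\infty$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{remark}
As in \cite{SW}, the transmitter describes its past inputs and echoes. As in \cite{WW}, the description rides on a cloud center that Receiver~1 decodes with rate to spare. If Receiver~2 had to decode the description, $R_1+\lambda R_2$ would be charged $\lambda I(V;X,Z|U,Y_2)$, which is $\lambda$ times the charge in the converse. We instead put the description of a whole frame into one packet. Receiver~2 then pays only when that packet arrives.
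\end{remark}

For a link that is never blocked, we need an additional assumption.

\begin{theorem}\label{th:common}
Let $C_\Sigma(L)$ be the largest sum rate in $\Cc(\Pc)$ when an SDMBC operates in parallel with an $(L,1)$-link.
\begin{enumerate}
\item If Receiver~1 knows $W_2$, then $C_\Sigma(L)=L+\max_{P\in\Pc}J(P)$ for all $L\ge b$.
\item If no message is known in advance but $Y_1$ is a function of $(X,Z)$, then $C_\Sigma(L)-L\to\max_{P\in\Pc}J(P)$ as $L\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:common}.\end{IEEEproof}

In 2), the echo may depend on $Y_2$ in any way. For constant $Z$, the formula becomes the sum capacity of the semideterministic BC \cite{Marton,EGK}.

\subsection{Example: Dueck's BC with a Noisy Echo}
Dueck's BC \cite{Dueck} has input $X=(X_0,X_1,X_2)\in\{0,1\}^3$ and outputs $Y_k=(X_0,X_k\oplus N)$, where $N$ is Bernoulli-$\frac12$. Let $Z=X_1\oplus N\oplus E$, with independent Bernoulli-$f$ noise $E$ and $f\le\frac12$. Here Theorem~\ref{th:outer} gives the sum capacity with nothing added to the channel. Write $s*f=s(1-f)+f(1-s)$.

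\begin{corollary}
The unconstrained sum capacity is $2+\max_{0\le s\le1/2}[\Hb(s)-2\Hb(s*f)]$. It exceeds the value $1$, attained without the echo, if and only if $(1-2f)^2>\frac12$.
\end{corollary}
\begin{IEEEproof}
Put $\zeta=N\oplus E$ and $V'=(V,X)$, so that $V'-\zeta-N$ is a Markov chain. By \eqref{eq:Gamma2}, an optimal $V$ gives
\begin{align*}
J(P)&=H(Y_2)-H(Y_1|X)+\big[H(Y_1|V)-H(Y_2|V)\big]-I(V';\zeta|N)\\
&\le2-1+\big[1-H(N|V')\big]-\big[H(N|V')-H(\zeta|V')\big].
\end{align*}
If $H(\zeta|V')=\Hb(s)$, then $H(N|V')\ge\Hb(s*f)$ by Mrs.\ Gerber's lemma \cite{EGK}. This proves the converse.

For achievability, use $X_0$ to describe the previous block of $\zeta$ at Hamming distortion $s$. This leaves rate $\Hb(s)$ on $X_0$ for data. After subtracting the description, each receiver sees $X_k$ in input-independent noise of average weight $s*f$, which supports rate $1-\Hb(s*f)$. The threshold follows because the supremum of $(1-\Hb(s*f))/(1-\Hb(s))$ is $(1-2f)^2$ \cite{AG}.
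\end{IEEEproof}

For $f=0.2$ the sum capacity is $1$. In contrast, the two noises differ with probability at most $2f$ under any admissible coupling. So revealing one output to the other receiver gives no bound below $2-\Hb(0.4)>1$.

\subsection{Example: Erasure BC with Output Feedback}
Consider the BC of Section~\ref{sec:bec} with $Z=(Y_1,Y_2)$. Let $p_{b_1b_2}$ be the pmf of $(B_1,B_2)$, and let $a_0=1-p_{00}$. Theorem~\ref{th:outer} and its mirror image show that
\[
\delta_1=\ell-\frac{R_1}{a_1}-\frac{R_2}{a_0}\qquad\text{and}\qquad\delta_2=\ell-\frac{R_1}{a_0}-\frac{R_2}{a_2}
\]
are nonnegative. This is the capacity region when both receivers know all erasures \cite{GT,WW}. In the model of \cite{AWK}, each receiver knows only its own. Packet headers then come within a bounded number of bits of the region as $q\to\infty$ \cite{GGT}. We show that no code can make this overhead vanish.

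\begin{theorem}\label{th:gap}
Let $p_{10},p_{01},p_{11}>0$ and $a_1\ne a_2$. There is a $\delta>0$, depending only on the erasure law, such that for every $q\ge2$ all achievable pairs satisfy $\delta_1+\delta_2\ge\delta$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

\section{Conclusion}
The functional $\Gamma$ gives the asymptotically exact value of an arbitrary echo on an arbitrary finite BC next to a high-rate link with one-sided blockage. Its vanishing defines a class that unifies less noisy and physically degraded BCs, and on which the echo serves only for sensing. Outside this class, the region without a link remains open in general. For the erasure BC with output feedback, Theorem~\ref{th:gap} rules out the natural candidate when the erasure probabilities differ. It does not find the region, and does not cover equal erasure probabilities.

\appendices
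\section{Proof of Theorem~\ref{th:outer} and of Part 2) of Theorem~\ref{th:eln}}\label{app:outer}
\begin{lemma}\label{lem:step}
Let $X$ be a function of $A$. Given $(A,U)$, let $(Y_1,Y_2,Z)$ follow the channel law with input $X$. Let $V-(A,U,Z)-(Y_1,Y_2)$ be a Markov chain. Then
\[
I(A;Y_1,V|U)\le\EE[J(P_{X|U})]+I(A,Z;V|U,Y_2).
\]
\end{lemma}
\begin{IEEEproof}
The hypotheses give the Markov chains $(A,U)-X-(Y_1,Y_2,Z)$ and $(A,U,V)-(X,Z)-(Y_1,Y_2)$. By the first chain,
\begin{align*}
I(A;Y_1,V|U)&\le I(X;Y_1,V|U)+I(A;Y_1,Z,V|U,X)\\
&=I(X;Y_1,V|U)+I(A;V|U,X,Z,Y_1).
\end{align*}
By the second chain, $Y_1$ can be replaced by $Y_2$ in the last term, which therefore equals
\[
I(A,Z;V|U,Y_2)-I(X,Z;V|U,Y_2).
\]
Given $U=u$, the law of $(X,Y_1,Y_2,Z,V)$ has the form required in \eqref{eq:J}. Hence $I(X;Y_1,V|U)-I(X,Z;V|U,Y_2)\le\EE[J(P_{X|U})]$.
\end{IEEEproof}

As in the classical converses without feedback \cite{EGK}, we pair the past of one output with the future of the other. Given a code, set
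\[
A_i=(W_1,W_2,Z^{i-1}),\qquad U_i=(W_2,Y_2^{i-1}),\qquad V_i=Y_{1,i+1}^n .
\]
Given $(A_i,Z_i)=A_{i+1}$, all later outputs are independent of the outputs up to time $i$. So Lemma~\ref{lem:step} applies and yields
\[
I(A_i;Y_{1,i}^n|U_i)\le\EE[J(P_{X_i|U_i})]+I(A_{i+1};Y_{1,i+1}^n|U_{i+1}).
\]
Sum over $i$ and use Fano's inequality:
\begin{align}
nR_1-o(n)&\le I(W_1;Y_1^n|W_2)\le\sum_i\EE[J(P_{X_i|U_i})],\label{eq:r1}\\
nR_2-o(n)&\le I(W_2;Y_2^n)\le\sum_iI(U_i;Y_{2,i}).\label{eq:r2}
\end{align}
These bounds also hold if Receiver~1 knows $W_2$. Include a uniform time index in $U$, and reduce its alphabet to $|\Xc|+1$ letters while preserving $P_X$, $H(Y_2|U)$ and $\EE[J(P_{X|U})]$. Compactness and continuity give the first statement.

With a link, regard the system as $2n$ successive uses that alternate between the SDMBC and the link. The argument above did not need a time-invariant law. So \eqref{eq:r1} and \eqref{eq:r2} hold with $2n$ terms, each computed for its own channel. The link has $\Gamma\equiv0$. A link use with input $X'$ therefore contributes $H(X'|U)+\lambda\cdot\lambda^{-1}I(U;X')\le L$ to the bound on $n(R_1+\lambda R_2)$. This proves \eqref{eq:linkouter}.

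For part 2) of Theorem~\ref{th:eln}, note that when $\Gamma\equiv0$ the lemma reads $I(A;V|U,Y_1)\le I(A,Z;V|U,Y_2)$. Mark the second channel by primes, and let $V$ be drawn from $(X,X',Z,Z')$. Apply the lemma to the first channel with $A=(X,X')$ and $U=Y_1'$. Then apply it to the second with $A=(X,X',Z)$ and $U=Y_2$. This gives
\[
I(X,X';V|Y_1,Y_1')\le I(X,X',Z;V|Y_2,Y_1')\le I(X,X',Z,Z';V|Y_2,Y_2'),
\]
as required.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Choose $P_{UX}$ with $P_X\in\Pc$, and $P_{V|UXZ}$ with $\mathcal V\subseteq\{0,1\}^b$, such that
\[
G_\lambda(\Pc)=\lambda I(U;Y_2)+I(X;Y_1,V|U)-I(V;X,Z|U,Y_2).
\]

\subsection{The Description}
We use the strong functional representation lemma \cite[Th.~1]{LEG}. For finite random variables $(A,F)$, it provides a finite $\Omega$, independent of $A$, such that $F$ is a function of $(A,\Omega)$ and $I(A;\Omega|F)\le\log(I(A;F)+1)+4$.

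Apply it to $m$ i.i.d.\ copies, with $A=(U^m,X^m,Z^m)$ and $F=V^m$. Take $\Omega$ independent of $(A,Y_1^m,Y_2^m)$. Then $(A,Y_1^m,Y_2^m,V^m)$ has the intended i.i.d.\ law, and
\begin{equation}\label{eq:gain}
I(X^m;Y_1^m,V^m|U^m,\Omega)=I(X^m;Y_1^m,V^m,\Omega|U^m)\ge mI(X;Y_1,V|U).
\end{equation}
With $\eta_m=\log(mb+1)+4$, we also have
\begin{align}
H(V^m|U^m,\Omega,Y_2^m)&\le I(A;V^m,\Omega|U^m,Y_2^m)\nonumber\\
&\le mI(V;X,Z|U,Y_2)+I(A,Y_2^m;\Omega|V^m)\nonumber\\
&\le mI(V;X,Z|U,Y_2)+\eta_m.\label{eq:cost}
\end{align}
The first step holds because $V^m$ is a function of $(A,\Omega)$. The last uses $I(Y_2^m;\Omega|A,V^m)=0$.

\subsection{The Code}
Let $m=\lfloor L/b\rfloor$. Then $V^m$, padded with zeros, fits into one packet. Also $m\ge j_0+1$ and $L/m\le2b$. Let $M_0,\dots,M_{m-1}$ be uniform packets, independent of each other and of all other variables.

A super-input is $\tilde X=(U^m,X^m,\Omega,M_0,\dots,M_{m-1})$. In one frame of $m$ uses, the transmitter sends $X^m$ over the SDMBC and computes $V^m$ from the echo. In the next frame, it sends over the link the packets
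\[
M_0\oplus V^m,\ M_1,\ \dots,\ M_{m-1},
\]
while the SDMBC serves the next super-input. Let $\tilde Y_k$ consist of $Y_k^m$ and Receiver $k$'s observations of these packets. This defines a memoryless BC $\tilde X\to(\tilde Y_1,\tilde Y_2)$ without feedback. The one extra frame at the end has no asymptotic cost.

For $j_0\le j\le m-1$, take the cloud center $\tilde U=(U^m,\Omega,M_0,\dots,M_j)$. Then
\begin{align*}
mr_1:=I(\tilde X;\tilde Y_1|\tilde U)&=I(X^m;Y_1^m,V^m|U^m,\Omega)+(m-1-j)L,\\
mr_2:=I(\tilde U;\tilde Y_2)&=mI(U;Y_2)+\lambda^{-1}\big[(j+1)L-H(V^m|U^m,\Omega,Y_2^m)\big].
\end{align*}
The second line holds because the packets are uniform and independent of $Y_2^m$, and each arrives with probability $1/\lambda$. Since $mI(U;Y_2)\le mb\le L$ and $j\ge j_0$,
\begin{equation}\label{eq:slack}
I(\tilde U;\tilde Y_2)\le L+(j+1)L/\lambda\le jL\le I(\tilde U;\tilde Y_1).
\end{equation}
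Superposition coding thus gives $(r_1,r_2)\in\Cc(\Pc)$. By \eqref{eq:gain} and \eqref{eq:cost},
\[
r_1+\lambda r_2\ge L+G_\lambda(\Pc)-\eta_m/m\ge L+G_\lambda(\Pc)-\varepsilon_L .
\]
For $j=j_0$, \eqref{eq:slack} gives $r_2\le2bj_0$. For $j=m-1$, we have $r_1\le\log|\Xc|\le2bj_0$. Every pair in the theorem is therefore dominated by a point on the segment between these two achievable pairs. Time sharing completes the proof, and the limit follows with \eqref{eq:linkouter}.

\section{Proof of Theorem~\ref{th:common}}\label{app:common}
Both converses follow from \eqref{eq:linkouter} and Lemma~\ref{lem:basic}. For achievability, fix $P$ and $V$ attaining $\max_{\Pc}J$. We may assume $J(P)>0$. Use the description of Appendix~\ref{app:main} with constant $U$ and arbitrary $m$.

\subsection{Receiver 1 Knows $W_2$}
Send the packets $M_i\oplus V_i$, $i=1,\dots,m$, and take the cloud center $(\Omega,M_1,\dots,M_m)$. By \eqref{eq:gain} and \eqref{eq:cost}, superposition coding achieves
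\[
r_1\ge I(X;Y_1,V),\qquad r_2\ge L-I(V;X,Z|Y_2)-\eta_m/m .
\]
Let $m\to\infty$.

\subsection{$Y_1$ Is a Function of $(X,Z)$}
We use a randomized encoding of the inner product, an idea from secure computation \cite{FKN,AIK}. Fix $0<r<I(X;Y_1,V)$ and a field $\mathbb F$ of size $2^{\lfloor mr\rfloor}$. Draw codewords $x^m(\theta)$, $\theta\in\mathbb F$, i.i.d.\ according to $P$. The codebook and $\Omega$ form a time-sharing variable known to all. Let $\hat\theta(y_1^m,v^m)$ be the joint typicality decoder. For a uniform index, its average error probability vanishes as $m\to\infty$.

Let $K=|\mathcal Y_1|^m$. Let $\phi\in\mathbb F^K$ be the unit vector indexed by $Y_1^m$, and let $\psi=\hat\theta(\cdot,V^m)\in\mathbb F^K$. The transmitter learns both vectors, and $\langle\phi,\psi\rangle=\hat\theta(Y_1^m,V^m)$.

In each frame, the data for Receiver $k$ is a uniform pair $(w_k,w_k')\in\mathbb F^K\times\mathbb F$. The transmitter sends $x^m(\Theta)$, where
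\[
\Theta=\langle w_1,w_2\rangle-w_1'-w_2'
\]
is uniform. In the next frame it sends over the link
\[
t_1=w_1-\phi,\qquad t_2=w_2-\psi,\qquad t_0=w_1'-\langle\phi,t_2\rangle .
\]
For fixed $m$ and large $L$, these $2K+1$ field elements fit. The remaining link bits carry plain data.

Receiver~1 knows $\phi$ and recovers $(w_1,w_1')$ exactly. With $E=\Theta-\langle\phi,\psi\rangle$, direct substitution gives
\[
w_2=t_2+\psi,\qquad w_2'=\langle t_1,w_2\rangle-t_0-E .
\]
So Receiver~2's equivocation about $(w_2,w_2')$ is at most $H(V^m|\Omega,Y_2^m)+H(E)$. By \eqref{eq:cost} and Fano's inequality, this is at most $mI(V;X,Z|Y_2)+o(m)$.

The frames form a memoryless channel with two independent inputs, so independent outer codes achieve the two mutual informations. The data comprise $2K+2$ field elements, one more than the link carries for them. The sum rate is thus at least $L+r-I(V;X,Z|Y_2)-o(1)$, where $o(1)$ depends only on $m$. Let $L\to\infty$, then $m\to\infty$, and then $r\to I(X;Y_1,V)$.

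\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}
The idea is as follows. If both bounds are nearly tight, the received symbols reveal almost nothing about which receiver got them. The stronger receiver then sees too much redundancy.

Assume $a_1>a_2$. Let $p=\min\{p_{10},p_{01},p_{11}\}$, $0<\delta\le p^3/4$ and $\tau=(\delta/p^3)^{1/2}\le\frac12$. Suppose an achievable pair has $\delta_1+\delta_2<\delta$. Write $B=(B_1,B_2)$, $B_0=B_1\vee B_2$ and $\bar k=3-k$. For a binary sequence $C^n$, let $Y[C]$ be $X^n$ with the positions where $C_i=0$ erased. Put $F=Y[B_0]$.

\subsection{Consequences of Fano's Inequality}
Define
\[
\gamma_k=\ell-\frac1n\sum_iH(X_i|Y_k^{i-1}),\quad h_k=\frac1n\sum_iH(X_i|W_k,Y_k^{i-1}),\quad e_k=\frac1n\sum_iI(X_i;Y_{\bar k}^{i-1}|W_k,Y_k^{i-1}).
\]
The pattern $B_i$ is independent of the messages, of $X_i$ and of the past. Expanding $I(W_k;Y_k^n)$ and $I(W_{\bar k};Y_1^n,Y_2^n|W_k)$ therefore gives
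\begin{equation}\label{eq:fano}
R_k\le a_k(\ell-\gamma_k-h_k)+o(1),\qquad R_{\bar k}\le a_0(h_k-e_k)+o(1).
\end{equation}
Hence $\gamma_k+e_k\le\delta_k+o(1)$, and $\gamma_1+\gamma_2+e_1+e_2<\delta$ for large $n$.

Next, $H(F|W_k,B^n)=H(Y_1^n,Y_2^n|W_k)-H(B^n)=na_0(h_k-e_k)$. The chain rule also gives $H(F|W_k,B_0^n,B_k^n)\le na_0h_k$. Since $W_k$ is independent of $B^n$,
\begin{equation}\label{eq:ek}
I(F;B^n|B_0^n,B_k^n)\le I(F;B^n|W_k,B_0^n,B_k^n)\le ne_k .
\end{equation}

\subsection{The Symbols Reveal Little About the Pattern}
This step is an inequality of the type studied in \cite{MMRV}. Let $P$ be the law of $B$ given $B_0=1$, and let $Q$ be any pmf on $\{10,01,11\}$. Put $\Delta_1=Q_{10}P_{11}-Q_{11}P_{10}$ and $\Delta_2=Q_{01}P_{11}-Q_{11}P_{01}$. In nats,
\[
D(Q\|P)\le\mathrm{Var}_P\Big(\frac QP\Big)\le\sum_sP_s\Big(\frac{Q_s}{P_s}-\frac{Q_{11}}{P_{11}}\Big)^2\le\frac{\Delta_1^2+\Delta_2^2}{p^3}.
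\]
By Pinsker's inequality, the conditional divergence of $Q$ from $P$ given $B_k$ is at least $2\Delta_k^2$. Apply both facts to the law of $B_i$ given $(F,B^{i-1})$, on the event $B_{0,i}=1$. As the $B_i$ are independent,
\begin{align}
I(F;B^n|B_0^n)&=\sum_iI(F,B^{i-1};B_i|B_{0,i})\nonumber\\
&\le p^{-3}\sum_{k=1}^2\sum_iI(F,B^{i-1};B_i|B_{0,i},B_{k,i})\nonumber\\
&\le p^{-3}\sum_{k=1}^2I(F;B^n|B_0^n,B_k^n)\le n\tau^2,\label{eq:split}
\end{align}
where the last step is \eqref{eq:ek}.

Marton's inequality \cite{Marton86} states that a law at divergence $n\tau^2$ from an $n$-fold product law can be coupled to it with expected Hamming distance at most $n\tau$. Apply it given $F$, and use Jensen's inequality. We obtain $\hat B^n$ whose law given $F$ is $\prod_iP_{B|B_0}(\cdot|B_{0,i})$, and which differs from $B^n$ in at most $n\tau$ positions on average.

\subsection{Comparison of Entropies}
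Let $\Xi^n$ be i.i.d.\ Bernoulli with parameter $(a_1-a_2)/p_{10}$, independent of everything else. Set, componentwise,
\[
C=B_2\vee(B_0\wedge\Xi),\qquad\hat C=\hat B_2\vee(B_0\wedge\Xi).
\]
Given $F$, both $\hat C^n$ and $\hat B_1^n$ keep each position with $B_{0,i}=1$ independently with probability $a_1/a_0$. So $H(Y[\hat C])=H(Y[\hat B_1])$. By Fano's inequality, removing a hat changes either entropy by at most $n(\Hb(\tau)+\tau\ell)$. Thus
\begin{equation}\label{eq:compare}
n\big[\Hb(a_1)+a_1(\ell-\gamma_1)\big]=H(Y_1^n)\le H(Y[C])+2n\big(\Hb(\tau)+\tau\ell\big).
\end{equation}
On the other hand,
\[
H(Y[C])\le H(C^n)+I(F;B_2^n|C^n)+H(Y_2^n|B_2^n)+H(Y[C]\,|\,Y_2^n,C^n).
\]
We bound the four terms in turn.
\begin{itemize}
\item The first equals $n\Hb(a_1)$.
\item Since $B_2\le C\le B_0$, the sequences $B_0^n$ and $B_2^n$ are independent given $C^n$. So the second term is at most $I(F;B^n,\Xi^n|B_0^n)\le n\tau^2$, by \eqref{eq:split}.
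\item The third is at most $na_2\ell$.
\item As $H(W_2|Y_2^n)=o(n)$ and $\Pr[C_i=1,B_{2,i}=0]=a_1-a_2$, the fourth is at most $n(a_1-a_2)h_2+o(n)$.
\end{itemize}
Insert these bounds into \eqref{eq:compare}, and use $h_2\le\ell-R_2/a_2+o(1)$ from \eqref{eq:fano}. Dividing by $n\ell$, where $\ell\ge1$, and letting $n\to\infty$ gives
\begin{equation}\label{eq:final}
\frac{a_1-a_2}{a_2}\cdot\frac{R_2}{\ell}\le\delta+\tau^2+2\Hb(\tau)+2\tau .
\end{equation}
However, solving the definitions of $\delta_1$ and $\delta_2$ for $R_2$ yields
\[
\Big(\frac1{a_1a_2}-\frac1{a_0^2}\Big)\frac{R_2}{\ell}=\frac{1-\delta_2/\ell}{a_1}-\frac{1-\delta_1/\ell}{a_0}\ge\frac{1-\delta}{a_1}-\frac1{a_0}.
\]
Since $a_1<a_0$, the ratio $R_2/\ell$ is bounded away from zero for small $\delta$, uniformly in $q$. The right side of \eqref{eq:final} tends to zero with $\delta$ and does not depend on $q$. This is a contradiction for sufficiently small $\delta$.

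\end{document}
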